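# THE EXACT MINIMAX RISK OF TEST-TIME ADAPTATION UNDER TRANSFER ATTACKS IN BAYESIAN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time adaptation has been proposed as a defense against adversarial examples, with support from a Bayesian linear model. That analysis does not let the attacker optimize against the adaptation. We determine how much any adaptation can achieve in the same model, with Gaussian inputs, against a transfer attacker who does. The attacker knows the defense and holds a substitute for the trained weights, with cosine $\rho$ and isotropic error. It sees neither the training data nor the test responses. For a fixed $\ell_2$ budget $\varepsilon<1$, we find the minimax risk over all defenses as the dimension $d$ and batch size $b$ grow with $\log b=o(d)$. Shrinking and clipping the singular values of the batch attains it. When $k=\rho^2d\to\infty$ and $b=o(d)$, the best defense retains a fraction $(1-\varepsilon^2)^2b/((1-\varepsilon^2)b+k)+o(1)$ of the benefit of training. Adapting to one input at a time therefore retains nothing. For $\varepsilon<1/2$, a streaming update without resets comes within a factor $(1-4\varepsilon^2)^2$ of this optimum. When $\rho\ge1/\sqrt2$, no subexponential batch size helps.

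## 1 INTRODUCTION

A test-time defense updates the model on the inputs that it is about to predict. The paper *Test-Time Adaptation for Better Adversarial Robustness*, cited below as TTAR, motivates this approach with high-dimensional Bayesian linear regression. It shows that fixed linear models are asymptotically no better than predicting zero, whereas a model adapted to each input has much smaller adversarial risk. It then proposes to fine-tune on batches of $b$ test inputs and to reset the model after each batch. It regards $b=1$ as the most practical choice, although large batches do better in its experiments.

However, Theorem 3.1 of TTAR keeps the adapted parameter frozen while the input is perturbed, and its Theorem 3.2 treats one particular perturbation. These results do not say what remains when the attacker anticipates the adaptation, or what role the batch size plays.

We answer both questions for *transfer attacks*, a family of attacks that TTAR evaluates empirically. The attacker has a substitute weight vector whose cosine with the trained weights is $\rho$, and may use it in any way. The defender may apply any procedure to the training set and the attacked batch. Our contributions, all for the Gaussian model of Section 3 with a fixed budget $\varepsilon\in(0,1)$, are as follows.

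1. We give the minimax risk up to $o(1)$ for every $\rho$ and all $b,d\to\infty$ with $\log b=o(d)$. An explicit defense and an explicit attack, both polynomial-time, give the matching bounds.

2. We show that, when $k=\rho^2d\to\infty$, every method that adapts to one input at a time is asymptotically no better than predicting zero. Batches with $k\ll b\ll d$ recover all but a fraction $\varepsilon^2$ of the benefit of training.

3. We locate a phase transition. For $d\ll b\le e^{o(d)}$ and fixed $\rho$, adaptation helps exactly when $\rho^2<(1-\varepsilon^2)/(2-\varepsilon^2)$.

4. We show that, for $\varepsilon<1/2$ and growing streams of length $o(d)$, one label-free gradient step per input, *without resetting*, achieves a fraction $(1-4\varepsilon^2)^2$ of the optimal batch gain.

## 2 RELATED WORK

**Robust Linear Regression.** Javanmard et al. (2020), Xing et al. (2021) and Dohmatob & Scetbon (2023) give sharp results for fixed linear predictors under white-box attacks. Our optimum ranges over nonlinear, randomized and batch-dependent procedures, against an attacker with partial knowledge.

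**Test-time and Transductive Defenses.** Sun et al. (2020) study incremental test-time training under distribution shift, and Wakayama (2026) analyzes test-time training as Bayesian spectral filtering without an adversary. Croce et al. (2022) find empirically that adaptive attacks remove the reported gains of many test-time defenses.

The closest theoretical work is by Chen et al. (2021), who construct classification problems on which a transductive defense succeeds and every inductive learner fails. Goldwasser et al. (2020) prove transductive guarantees with abstention, and Montasser et al. (2022) prove guarantees in terms of VC dimension. Those results allow better-informed attackers than ours, but they do not identify the optimal risk. To our knowledge, Theorem 3.1 below is the first exact characterization of a test-time defense problem in terms of batch size and attacker knowledge.

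**Transfer Attacks and Techniques.** Attacks through learned substitutes were developed by Papernot et al. (2017), and Demontis et al. (2019) relate their success to gradient alignment. Our attacker resembles the myopic jammer of Zhang et al. (2022). We borrow three ideas. Robust statistics shows that harmful corruptions leave a spectral trace (Diakonikolas et al., 2016). Least favorable priors can be built by water-filling (Pinsker, 1980). The least-mean-squares update satisfies an energy identity (Hassibi et al., 1996).

## 3 THEORY OF TEST-TIME ADAPTATION UNDER TRANSFER ATTACKS

We use the model of TTAR with Gaussian inputs. Let $\theta_*\sim\mathcal N(0,\tau^2I_d)$. The training set $D$ consists of $n\ge1$ pairs with independent inputs $x\sim\mathcal N(0,I_d/d)$ and responses $x^\top\theta_*+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$. Write
$$\hat\theta=\mathbb E[\theta_*\mid D],\qquad e=\hat\theta/\|\hat\theta\|,\qquad q=\mathbb E\|\hat\theta\|^2/(\tau^2d).$$
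The clean Bayes risk is $\tau^2(1-q)$. If $n/d\to c\in(0,1)$ and $\lambda_*=\sigma^2/\tau^2$, TTAR shows that $2q\to1+c+\lambda_*-\sqrt{(1+c+\lambda_*)^2-4c}$. The clean test batch $X\in\mathbb R^{b\times d}$ has fresh independent $\mathcal N(0,I_d/d)$ rows.

**Definition 3.1** (Transfer Attack). *Let $\rho\in(0,1)$. Given $(D,\theta_*)$, the substitute $v$ is uniform on the unit vectors with $\langle v,e\rangle=\rho$, independently of $X$. An attack is a randomized map $(X,v)\mapsto\widetilde X$ that moves each row by at most $\varepsilon$ in $\ell_2$ norm. We write $k=\rho^2d$ and $\bar\rho=\sqrt{1-\rho^2}$.*

**Remark.** The minimum-norm fit to the outputs of $\hat\theta$ on $k$ Gaussian queries is the projection of $\hat\theta$ onto a random $k$-dimensional subspace. Its squared cosine has mean $k/d$, and given the cosine its direction has the law above. Thus $k$ measures how many queries the substitute is worth.

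**Definition 3.2** (Defense and Gain). *A defense is any randomized map $A:(D,\widetilde X)\mapsto\mathbb R^b$. Its gain $G$ against an attack is defined by*
$$\frac1b\,\mathbb E\|A(D,\widetilde X)-X\theta_*\|^2=\tau^2(1-qG).$$
*The optimal gain is $G_b^{\rm opt}=\sup_{\rm defense}\inf_{\rm attack}G$. Both players know all model parameters, and each has private randomness.*

**Remarks.** Predicting zero has gain $0$, and the clean Bayes risk corresponds to gain $1$. We score the squared error at the attacked input directly. TTAR uses clean error plus sensitivity of the frozen model, and its Theorem 3.1 reports a gain of $1/(1+\varepsilon^2)$ for that risk.

The answer depends on the spectrum of a clean batch. Put
$$r=\min(b,d),\qquad\gamma=\sqrt{r/d},\qquad\kappa=r/\max(b,d).$$
The Marchenko–Pastur law with ratio $\kappa$ has density $\sqrt{(x_+-x)(x-x_-)}/(2\pi\kappa x)$ between $x_\pm=(1\pm\sqrt\kappa)^2$. Let $S:[0,1]\to[0,2]$ be the square root of its *decreasing* quantile function, so that $\int_0^1S^2=1$. Define $u_0$ and $T$ by
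$$\int_{u_0}^1S^2=\varepsilon^2,\qquad T=S\cdot\mathbf 1_{[0,u_0]}.$$
So $T$ is the singular value profile with its weakest part, of energy $\varepsilon^2$, deleted.

**Theorem 3.1** (Minimax Risk). *Fix $\varepsilon\in(0,1)$. Let $b,d\to\infty$ with $\log b=o(d)$, and let $\rho\in(0,1)$ vary arbitrarily. Then*
$$G_b^{\rm opt}=1-\min_{a\ge0}L(a)+o(1),\qquad L(a)=\rho^2\Big(1+\frac a\gamma\Big)^2+\bar\rho^2\Big(\varepsilon^2+\int_0^1(T-a)_+^2\Big).\tag{1}$$
*The defense of Section 4.1 attains this value. For each fixed integer $J\ge4/\min(\varepsilon^2,1-\varepsilon^2)$, the attack of Section 4.2 holds every defense to a gain of at most $1-\min L+12/J+o(1)$.*

**Remarks.** The function $L$ is convex and $L(0)=1$. Its derivative at zero shows that $\min L<1$ exactly when $\rho^2/\bar\rho^2<\gamma\int T$. Since $\gamma\int T<1$, **a substitute within $45^\circ$ of the trained weights defeats every defense in this range of batch sizes.** Also $L\ge\varepsilon^2$, so the gain never exceeds $1-\varepsilon^2+o(1)$.

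**Corollary 3.2** (Small and Large Batches). *Fix $\varepsilon\in(0,1)$ and put $p=1-\varepsilon^2$.*

*(i) If $b=o(d)$ and $b+k\to\infty$, then*
$$G_b^{\rm opt}=\frac{p^2\,b}{p\,b+k}+o(1).$$

*(ii) If $d\to\infty$, $b/d\to\infty$ and $\log b=o(d)$, then*
$$G_b^{\rm opt}=\frac{(p\bar\rho^2-\rho^2)_+^2}{p\bar\rho^2+\rho^2}+o(1).$$

**Remarks.** Part (i) includes $b=1$. This case covers all fixed predictors, the adaptive Bayesian estimator of TTAR, and fine-tuning with a reset after each input, whatever the pretext task or initialization. None has positive limiting gain when $k\to\infty$. For $1\ll k\ll b\ll d$, the gain tends to $1-\varepsilon^2$. **In this regime adaptation is indeed necessary, but it must pool on the order of $k$ inputs or more.**

The defender need not wait for the batch to arrive.

**Theorem 3.3** (Incremental Adaptation). *Fix $\varepsilon\in(0,1/2)$, and let $b\to\infty$ with $b=o(d)$. The defense of Section 4.3 answers each input before reading the next, in $O(d)$ time. Against every attack, including those that see the whole stream in advance, its gain is at least*
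$$(1-4\varepsilon^2)^2\frac b{b+k}-o(1)\ \ge\ (1-4\varepsilon^2)^2\,G_b^{\rm opt}-o(1).$$

**Remark.** Our positive results require the test responses to be hidden. Appendix A.6 shows that an attacker who knows $X\theta_*$ removes the entire gain.

## 4 METHODOLOGY

### 4.1 SPECTRAL CLIPPING

Moving an input by $t$ along $v$ shifts its unadapted prediction by $t\sqrt k$ standard deviations, so very small perturbations suffice. But the attacker has only one such direction. Large shifts of many inputs create a large singular value, which the defender can cap.

Let $a$ minimize $L$. If $a=0$, predict zero. Otherwise put $\mu=1-(1-a/S(u_0))_+^2$. Let $\tilde\sigma_i$ and $\tilde v_i$ be the nonzero singular values and right singular vectors of $\widetilde X$. Adapt the weights to
$$\theta(\widetilde X)=\sum_i\min\Big\{\mu,\ \frac{a\sqrt{b/r}}{\tilde\sigma_i}\Big\}\,\tilde v_i\tilde v_i^\top\hat\theta,\tag{2}$$
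and predict $\widetilde X\theta(\widetilde X)$.

### 4.2 THE REFLECTION ATTACK

The matching attack creates no large singular value. Two reflections hide $v$ among the leading singular directions, at a vanishing cost per row. The budget is spent on deleting the weakest directions.

Put $t_j=T(j/J)$ for $1\le j\le J$, and $K=\rho^2/(\bar\rho^2\gamma^2)$. Since $S\le2$, the condition on $J$ gives $1/J\le u_0\le1-1/J$, so $t_1>0$. Choose $a\ge0$ and $\eta\in(0,1]$ such that
$$a(1-\eta)=0,\qquad\frac1J\sum_j(t_j-a)_+=K(a+\eta\gamma).\tag{3}$$
If $J^{-1}\sum t_j\le K\gamma$, a solution has $a=0$. Otherwise one exists with $\eta=1$, by continuity. Set
$$N_j=\frac{(t_j-a)_+}{a+\eta\gamma},\qquad\pi_j=\frac{N_j}{JK},\qquad\ell=\lfloor r/J\rfloor,\qquad h=\lceil r(u_0+1/J)\rceil,$$
and $I_j=\{(j-1)\ell+1,\dots,j\ell\}$. Then $\sum_j\pi_j=1$. Whenever $\pi_j>0$, we have $I_j\subset\{1,\dots,h\}$ and $t_j\ge S(u_0)\ge\varepsilon$.

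**Algorithm 1** Reflection Attack

1. Set $z=Xv$, draw an independent $z^\circ\sim\mathcal N(0,I_b/d)$, and put $X^\circ=X+(z^\circ-z)v^\top$.
2. Compute a thin SVD $X^\circ=U\Sigma V^\top$, with decreasing singular values and an independent fair sign on each pair of singular vectors.
3. Draw a unit vector $\zeta\in\mathbb R^r$ with independent blocks $\zeta_j$, each uniform on the sphere of radius $\sqrt{\pi_j}$ in $\mathbb R^{I_j}$, and zeros elsewhere. Independently draw $\omega\in\{\pm1\}$ with mean $\eta$.
4. Let $H_1$ be the hyperplane reflection taking $U\zeta$ to $-\omega z/\|z\|$, and $H_2$ the one taking $V\zeta$ to $v$. Put $\widetilde U=H_1U$ and $\widetilde V=H_2V$.
5. Let $\Sigma_h$ keep the first $h$ singular values and set the rest to zero. Return $\widetilde X=\widetilde U\Sigma_h\widetilde V^\top$ if it respects the budget, and $X$ otherwise.

### 4.3 INCREMENTAL ADAPTATION

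Put $a=(1-4\varepsilon^2)b/(b+k)$ and $\theta_1=\hat\theta$. On receiving $\tilde x_j$, set $u_j=\tilde x_j/\|\tilde x_j\|$, using a fixed unit vector if $\tilde x_j=0$. Predict $a\,u_j^\top\theta_j$ and update
$$\theta_{j+1}=\theta_j-(u_j^\top\theta_j)u_j.\tag{4}$$
This is a gradient step on the label-free loss $\frac12(u_j^\top\theta)^2$. Each use of a direction depletes the weights in that direction, which limits the attacker's ability to reuse $v$. A reset would restore them.

## 5 CONCLUSION

We determined the minimax risk of test-time adaptation in Gaussian Bayesian linear regression, against transfer attackers who do not see the test responses. When the substitute is worth a growing number of queries, every gain comes from sharing information across test inputs. Spectral clipping does this optimally, and an incremental update is nearly optimal for small budgets and streams of length $o(d)$. Our proofs use isotropy of the inputs and of the substitute's error. Anisotropic models and neural networks remain open.

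## A PROOFS OF THEOREMS

### A.1 PRELIMINARY: SPECTRUM AND REDUCTION OF THE RISK

Let $s_1\ge\dots\ge s_r$ be the singular values of $\sqrt{r/b}\,X$, whose entries have variance $1/\max(b,d)$. Put $s(u)=s_{\lceil ru\rceil}$.

**Lemma A.1.** *As $r\to\infty$, $\mathbb Es_1^4=O(1)$, $s(u)-S(u)\to0$ in probability for each $u\in(0,1)$, and $\mathbb E\int(s-S)^2\to0$. If $\kappa\to0$, then $\max_i|s_i-1|\to0$ in probability.*

*Proof.* With probability at least $1-2\exp(-\max(b,d)t^2/2)$, every $s_i$ lies within $\sqrt\kappa+t$ of $1$ (Davidson & Szarek, 2001, Theorem II.13). This gives the moment bound and the case $\kappa\to0$. Along a subsequence where $\kappa$ has a positive limit, the empirical law of the $s_i^2$ converges in probability to the Marchenko–Pastur law (Bai & Silverstein, 2010, Chapter 3). Its quantile function is continuous, so the quantiles converge. The moment bound upgrades this to convergence in mean square. □

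We also use concentration on the sphere (Vershynin, 2018, Theorem 5.1.4). If $w$ is uniform on the unit sphere of $\mathbb R^b$ and $f$ is $\Lambda$-Lipschitz, then for an absolute constant $c_0>0$,
$$\mathbb P\big(|f(w)-\mathbb Ef(w)|>t\big)\le2\exp(-c_0bt^2/\Lambda^2).\tag{5}$$

Given $D$, the parameter $\theta_*$ is independent of $X$, $v$ and both players' randomness. Splitting $\theta_*$ around its posterior mean therefore gives
$$1-G=\frac db\cdot\frac{\mathbb E\|A(D,\widetilde X)-X\hat\theta\|^2}{\mathbb E\|\hat\theta\|^2}.\tag{6}$$
By rotational invariance, $e$ is uniform and independent of $\|\hat\theta\|$. Hence $(e,v,X,\widetilde X)$ is independent of $\|\hat\theta\|$. Given everything that the attacker sees or generates,
$$e=\rho v+\bar\rho e',\qquad e'\text{ uniform on the unit sphere of }v^\perp.\tag{7}$$

**Lemma A.2.** *Suppose a defense predicts $M\hat\theta$, where $M$ depends only on $\widetilde X$ and $\|M\|_{\rm op}\le a\sqrt{b/r}$. Then, against any attack,*
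$$1-G\le\rho^2\Big(1+\frac a\gamma\Big)^2+\bar\rho^2\frac d{d-1}\cdot\frac{\mathbb E\|X-M\|_F^2}b.$$

*Proof.* By (6) and (7),
$$1-G=\frac db\mathbb E\|(X-M)e\|^2\le\rho^2\frac db\mathbb E\|(X-M)v\|^2+\bar\rho^2\frac db\cdot\frac{\mathbb E\|X-M\|_F^2}{d-1}.$$
We have $(d/b)\mathbb E\|Xv\|^2=1$ and $\sqrt{d/b}\,\|Mv\|\le a/\gamma$. Apply Minkowski's inequality to the first term. □

### A.2 PROOF OF THEOREM 3.1: THE DEFENSE

**Lemma A.3.** *Let $Z,\widetilde Z$ be matrices of equal size, $a>0$ and $\mu\in(0,1]$. Obtain $B$ from $\mu\widetilde Z$ by capping its singular values at $a$. Then*
$$\|Z-B\|_F^2\le\mu\|Z-\widetilde Z\|_F^2+\sum_i\psi(\sigma_i(Z)),\qquad\psi(s)=\max\{(1-\mu)s^2,(s-a)_+^2\}.$$

*Proof.* The matrices $B$ and $P=\mu\widetilde Z-B$ share singular vectors. Let $f_i$ and $p_i$ be their decreasing singular values, and write $\sigma_i=\sigma_i(Z)$. Von Neumann's trace inequality states that $\langle Z,P\rangle\le\sum\sigma_ip_i$. Expanding the squares gives
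$$\|Z-B\|_F^2-\mu\|Z-\widetilde Z\|_F^2\le\sum_i\Big[(1-\mu)\sigma_i^2+2\sigma_ip_i+f_i^2-\frac{(f_i+p_i)^2}\mu\Big].$$
Note that $f_i=a$ whenever $p_i>0$. If $p_i=0$ or $\sigma_i\le a$, then $2\sigma_ip_i+f_i^2\le(f_i+p_i)^2$, so the summand is at most $(1-\mu)\sigma_i^2$. Otherwise it equals
$$(\sigma_i-a)^2-(\mu\sigma_i-a-p_i)^2/\mu\le(\sigma_i-a)_+^2.\qquad\square$$

Take $Z=\sqrt{r/b}\,X$ and $\widetilde Z=\sqrt{r/b}\,\widetilde X$. The defense (2) predicts $M\hat\theta$ with $M=\sqrt{b/r}\,B$, and the budget gives $\|Z-\widetilde Z\|_F^2\le r\varepsilon^2$. Since $\sqrt\psi$ is $1$-Lipschitz, Lemmas A.1 and A.3 give, uniformly over attacks,
$$\frac1b\mathbb E\|X-M\|_F^2\le\mu\varepsilon^2+\int\psi(S)+o(1).$$
Our choice of $\mu$ makes $\psi(s)=(s-a)_+^2$ for $s\ge S(u_0)$, and $\psi(s)=(1-\mu)s^2$ for $s\le S(u_0)$. The right side is therefore $\varepsilon^2+\int(T-a)_+^2+o(1)$. Lemma A.2 yields $1-G\le L(a)+o(1)$. If $a=0$, then $1-G=1=L(0)$. □

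### A.3 PROOF OF THEOREM 3.1: THE ATTACK

Fix $J$ and take $a,\eta$ from (3). Write $\operatorname{mmse}(Y\mid O)=\mathbb E\|Y-\mathbb E[Y\mid O]\|^2$. Its square root is $1$-Lipschitz in $Y$ for the $L^2$ norm. Put $Y=\sqrt{d/b}\,Xe$.

The joint law of the clean and submitted batches given $D$ depends only on $e$. By (6), every defense satisfies
$$1-G\ge\operatorname{mmse}(Y\mid\text{submitted batch},\,e).$$
Below, $\widetilde X$ always denotes $\widetilde U\Sigma_h\widetilde V^\top$, and $X'=\widetilde U\Sigma\widetilde V^\top=H_1X^\circ H_2$. The $s_i$ refer to $X^\circ$.

**Step 1: the joint law.** The matrix $X^\circ$ has the law of $X$, and $X^\circ,z,v$ are independent. Thus $U,\Sigma,V$ are independent, and $U,V$ are uniformly distributed orthonormal frames.

Condition on $(\Sigma,\zeta,\omega,\|z\|)$. The law of $(U,z,V,v)$ is invariant under $O(b)\times O(d)$, and the construction of $(\widetilde U,\widetilde V)$ commutes with this action. It follows that $\widetilde U,\widetilde V$ are uniform frames and
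$$\widetilde U,\ \widetilde V,\ \Sigma,\ \zeta,\ \omega,\ \|z\|\quad\text{are mutually independent.}\tag{8}$$
Moreover $v=\widetilde V\zeta$ and $z=-\omega\|z\|\widetilde U\zeta$. Given these variables, $e$ has the law (7).

**Step 2: the budget.** Our assumptions imply $\log b=o(r)$. Write $H_i=I-2w_iw_i^\top$, where $w_i$ is the normalized difference of the two exchanged vectors. Then
$$X-X'=(z-z^\circ)v^\top+2(X^\circ w_2)w_2^\top+2w_1(w_1^\top X^\circ H_2).\tag{9}$$
The vectors $z-z^\circ$, $X^\circ w_2$ and $w_1$ have rotation-invariant laws in $\mathbb R^b$. By (5), the largest coordinate of each is $O_P(\sqrt{\log b/b})$ times its norm. Since $\|X^\circ\|_{\rm op}=s_1\sqrt{b/r}$, the largest row norm in (9) is $O_P(\sqrt{\log b/r})=o_P(1)$.

Given $\Sigma$, each row norm of $X'-\widetilde X=\widetilde U(\Sigma-\Sigma_h)\widetilde V^\top$ is distributed as an $s_1\sqrt{b/r}$-Lipschitz function of a uniform unit vector in $\mathbb R^b$. Its mean square is $r^{-1}\sum_{i>h}s_i^2$. By Lemma A.1, this differs by $o(1)$ in $L^1$ from
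$$\int_{u_0+1/J}^1S^2\ \in\ \big[\varepsilon^2-4/J,\ \varepsilon^2(1-1/J)\big],\tag{10}$$
where the bounds hold because $S\le2$ and $S$ is decreasing. By (5) and a union bound, all these row norms are at most $\varepsilon\sqrt{1-1/J}+o_P(1)$. So $\widetilde X$ respects the budget with probability $1-o(1)$.

The exceptional event has a negligible effect. Let $O=(\widetilde X,e)$, let $O'$ be the actual observation, and let $\Pi$ project onto the ball of radius $2$. For any estimator $f$,
$$\mathbb E\|Y-f(O')\|^2\ge\mathbb E\|\Pi Y-\Pi f(O)\|^2-16\,\mathbb P(O\ne O').$$
Also $\mathbb E\|Y-\Pi Y\|^2\to0$, since $b\|Y\|^2\sim\chi_b^2$. Hence $1-G\ge\operatorname{mmse}(Y\mid O)-o(1)$.

**Step 3: decomposition of the target.** We have $Y=\sqrt{d/b}\,(\rho z+\bar\rho Xe')$. Replace it by $Y'=\sqrt{d/b}\,(\rho z+\bar\rho X'e')$. By (9), $X-X'$ has rank at most $3$, so $\mathbb E\|X-X'\|_F^2=O(b/r)$. By (7), $\mathbb E\|Y-Y'\|^2=O(1/r)$.

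Reveal to the defender the σ-field $\mathcal G$ generated by $e,\Sigma,\|z\|,\widetilde V$ and the first $h$ columns of $\widetilde U$. It determines $O$. Step 1 gives
$$Y'=\sqrt{d/b}\,\widetilde Xe+Y_1-Y_2-Y_3,$$
where
$$Y_1=\sqrt{d/b}\,(X'-\widetilde X)e,\quad Y_2=\rho\sqrt{d/b}\,(\omega-\eta)\|z\|\widetilde U\zeta,\quad Y_3=\rho\sqrt{d/b}\,\widetilde U(\Sigma+\eta\|z\|I)\zeta.$$
Since $\zeta$ is supported on the first $h$ coordinates, $Y_3$ is determined by $(\mathcal G,\zeta)$ and $Y_2$ by $(\mathcal G,\zeta,\omega)$. By (8), $\mathbb E[Y_2\mid\mathcal G,\zeta]=0$. Negating the last $r-h$ columns of $\widetilde U$ shows that $\mathbb E[Y_1\mid\mathcal G,\zeta,\omega]=0$. Therefore
$$\operatorname{mmse}(Y'\mid\mathcal G)=\mathbb E\|Y_1\|^2+\mathbb E\|Y_2\|^2+\operatorname{mmse}(Y_3\mid\mathcal G).\tag{11}$$
Using $(X'-\widetilde X)v=0$, (7) and (10) for the first term, and (8) for the second,
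$$\mathbb E\|Y_1\|^2\ge\bar\rho^2(\varepsilon^2-4/J)-o(1),\qquad\mathbb E\|Y_2\|^2=\rho^2(1-\eta^2).\tag{12}$$

**Step 4: the hidden direction.** Put $y=\widetilde V^\top e$, and fix $j$ with $\pi_j>0$. Condition on $(\widetilde U,\widetilde V,\Sigma,\|z\|)$, and express $e$ in an orthonormal basis extending $\widetilde V$. The law of $(\zeta,e)$ is unchanged when one orthogonal map of $\mathbb R^{I_j}$ is applied to both $\zeta_j$ and $y_j$.

Reflecting $\zeta_j$ across the line through $y_j$ maps this pair to another point of its orbit, and commutes with the action. Averaging over a uniform orthogonal map shows that this reflection preserves the law. Hence $\mathbb E[\zeta_j\mid\mathcal G]$ is parallel to $y_j$, and
$$\|\zeta_j-\mathbb E[\zeta_j\mid\mathcal G]\|^2\ge\pi_j\sin^2\angle(\zeta_j,y_j).$$

Write $y_j=\rho\zeta_j+\bar\rho e'_j$. The part of $e'_j$ orthogonal to $\zeta_j$ is the projection of $e'$ onto an $(\ell-1)$-dimensional subspace of $v^\perp$. Its squared norm is $(1+o_P(1))\ell/d=(1+o_P(1))\gamma^2/J$. The parallel part has second moment at most $1/(d-1)=o(\ell/d)$. Thus, whatever the values of $\rho$ and $\pi_j$,
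$$\sin^2\angle(\zeta_j,y_j)=(1+o_P(1))\frac{\bar\rho^2\gamma^2/J}{\bar\rho^2\gamma^2/J+\rho^2\pi_j}=\frac{1+o_P(1)}{1+N_j}.$$

On $I_j$, the diagonal entries of $\sqrt{d/b}\,(\Sigma+\eta\|z\|I)$ are at least $(1-o_P(1))(t_j+\eta\gamma)/\gamma$. This uses Lemma A.1, $t_j\ge\varepsilon$ and $\sqrt{d/b}\,\|z\|\to1$ in probability. All contributions are nonnegative, so these lower bounds pass to expectations. Since $\rho^2\pi_j/\gamma^2=\bar\rho^2N_j/J$,
$$\operatorname{mmse}(Y_3\mid\mathcal G)\ge(1-o(1))\frac{\bar\rho^2}J\sum_j(t_j+\eta\gamma)^2\frac{N_j}{1+N_j}.$$
Each summand equals $(t_j+\eta\gamma)(t_j-a)_+\le6$. Splitting $t_j+\eta\gamma=(t_j-a)+(a+\eta\gamma)$ and using (3), we obtain
$$\operatorname{mmse}(Y_3\mid\mathcal G)\ge\frac{\bar\rho^2}J\sum_j(t_j-a)_+^2+\rho^2\Big(\eta+\frac a\gamma\Big)^2-o(1).\tag{13}$$

**Step 5: summation.** Because $a(1-\eta)=0$, we have $1-\eta^2+(\eta+a/\gamma)^2=(1+a/\gamma)^2$. Because $T$ is decreasing with values in $[0,2]$,
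$$\frac1J\sum_j(t_j-a)_+^2\ge\int(T-a)_+^2-\frac8J.$$
Combining (11)–(13), every defense satisfies $1-G\ge L(a)-12/J-o(1)\ge\min L-12/J-o(1)$. Since $J$ can be arbitrarily large, this and Appendix A.2 prove (1). □

### A.4 PROOF OF COROLLARY 3.2

It suffices to argue along subsequences. Suppose first that $b\to\infty$. In both parts $\kappa\to0$, so $S\to1$ uniformly and $u_0\to p$. Thus $\int(T-a)_+^2\to p(1-a)_+^2$ uniformly in $a$. Minimizing the resulting quadratic gives
$$G_b^{\rm opt}=\frac{(p\bar\rho^2-\rho^2/\gamma)_+^2}{p\bar\rho^2+\rho^2/\gamma^2}+o(1).$$
With $\gamma=1$, this is (ii). In (i), $\gamma\to0$ and $\rho^2/\gamma^2=k/b$. If $k/b$ is bounded, then $\rho^2$ and $\rho^2/\gamma$ vanish, which gives the claim. If $k/b\to\infty$, both this expression and the claimed one vanish.

It remains to treat bounded $b$ with $k\to\infty$. For every integer $m\ge1$ we have $G_b^{\rm opt}\le G_{mb}^{\rm opt}$. To see this, apply a defense separately to $m$ groups of size $b$. Any attack on their union induces a valid attack on each group, with the other groups serving as private randomness. Taking $m=\lceil\sqrt k\rceil$ gives $0\le G_b^{\rm opt}\le G_{mb}^{\rm opt}\to0$. □

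### A.5 PROOF OF THEOREM 3.3

Let $W_j=(I-u_{j-1}u_{j-1}^\top)\cdots(I-u_1u_1^\top)$, and let $M$ have rows $m_j=W_j^\top u_j$. The defense predicts $aM\hat\theta$. Telescoping (4) from any starting vector $w$ gives
$$w-W_jw=\sum_{i<j}\langle m_i,w\rangle u_i,\qquad\|w\|^2-\|W_jw\|^2=\sum_{i<j}\langle m_i,w\rangle^2.\tag{14}$$
The second identity, with $j=b+1$, shows that $\|M\|_{\rm op}\le1$.

Here $r=b$. By Lemma A.1, there is a deterministic $\delta\to0$ such that, with probability $1-o(1)$, $X$ is within $\delta$ in operator norm of a matrix with orthonormal rows $o_j$. Work on this event and put $\varepsilon'=\varepsilon+\delta<1$. Since $\|\tilde x_j-o_j\|\le\varepsilon'$, the angle between $u_j$ and $o_j$ is acute and has sine at most $\varepsilon'$. Put $\alpha_j^2=\sum_{i<j}\langle u_i,o_j\rangle^2$. Using Bessel's inequality,
$$\|u_j-o_j\|^2\le2\varepsilon'^2,\qquad\sum_j\alpha_j^2\le\sum_i\big(1-\langle u_i,o_i\rangle^2\big)\le b\varepsilon'^2.$$

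Let $g_j=o_j-W_jo_j$ and $\beta_j^2=1-\|W_jo_j\|^2$. By (14) and Cauchy–Schwarz, $\langle o_j,g_j\rangle\le\alpha_j\beta_j$. Also $\|g_j\|^2=2\langle o_j,g_j\rangle-\beta_j^2$. Therefore
$$\begin{aligned}1-\langle o_j,m_j\rangle&=\tfrac12\|u_j-o_j\|^2+\langle g_j,o_j\rangle+\langle g_j,u_j-o_j\rangle\\&\le\|u_j-o_j\|^2+2\alpha_j\beta_j-\tfrac12\beta_j^2\\&\le\|u_j-o_j\|^2+2\alpha_j^2.\end{aligned}$$
Summing gives $\langle X,M\rangle\ge b(1-4\varepsilon'^2-\delta)$. Off the event, $|\langle X,M\rangle|\le bs_1$. With $p'=1-4\varepsilon^2$, it follows that
$$\frac1b\mathbb E\|X-aM\|_F^2\le1-2ap'+a^2+o(1).$$
Apply Lemma A.2. Since $a\le b/k$, we have $\rho^2a\le\rho^2a/\gamma\le\sqrt{b/d}\to0$. Hence
$$G\ge2ap'-a^2\Big(1+\frac kb\Big)-o(1)=\frac{p'^2\,b}{b+k}-o(1).$$
Finally, Corollary 3.2(i) gives $G_b^{\rm opt}\le b/(b+k)+o(1)$. □

### A.6 ATTACKERS WHO KNOW THE TEST RESPONSES

In the regime of Theorem 3.1, suppose the attacker also knows $z_*=X\theta_*$. Put $H=I-2z_*z_*^\top/\|z_*\|^2$. The attacker submits $X$ or $HX$ according to a fair coin.

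Given $(D,\theta_*)$, the map $X\mapsto HX$ is a measure-preserving involution: it negates $z_*$ and applies an orthogonal map to the independent Gaussian remainder of $X$. So the coin is independent of $(\widetilde X,D,\theta_*)$. The target is $\pm\widetilde X\theta_*$, with the sign given by the coin, and its posterior mean is zero.

As in Step 2 of Appendix A.3, the largest row change is $O_P(\sqrt{\log b/r})$, and enforcing the budget changes the Bayes risk by $o(1)$. Every defense therefore has risk at least $\tau^2(1-o(1))$. □
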